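\documentclass[preprint,authoryear,10pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newproof{pf}{Proof}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\begin{frontmatter}

\title{Sharp statewise bounds for the Algebraic Riccati Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, for every state $x$, the supremum and the infimum of $x^TKx$ over the real symmetric solutions $K$ of the algebraic Riccati inequality (ARI) $-A^TK-KA-Q+KBB^TK\le0$. We assume only that the ARI has a solution. The Riccati equation need not be solvable, and the uncontrollable eigenvalues and their Jordan structure are arbitrary. The bounds are given by two invariant subspaces of the Hamiltonian matrix, and they extend Willems' inequality $K_{\min}\le K\le K_{\max}$. We show that each bound can be approached at all states simultaneously, and we characterize when one solution attains it wherever it is finite. We also estimate how fast $x^TKx$ can grow with $\|K\|$. When the ARI is strictly feasible, we obtain the exact growth exponent at every state.
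\end{abstract}

\end{frontmatter}

\section{Introduction}
The algebraic Riccati inequality (ARI) describes the quadratic storage functions of a linear system (\cite{wil}) and is a basic feasibility condition in $H_\infty$ control (\cite{s92}). We study the set $\cS$ of real symmetric solutions of
\begin{equation}\label{ari}
-A^TK-KA-Q+KBB^TK\le0,
\end{equation}
where $A\in\mathbb{R}^{n\times n}$, $B\in\mathbb{R}^{n\times m}$ and $Q=Q^T\in\mathbb{R}^{n\times n}$. Equality in (\ref{ari}) gives the algebraic Riccati equation (ARE).

A nonempty $\cS$ has a greatest and a least element if $(A,B)$ is controllable (\cite{wil}), and a greatest element if $(A,B)$ is stabilizable (\cite{glr}, \cite{lr}). For boundedness under weaker hypotheses, see \cite{s91} and \cite{pb}. Strict ARIs with uncontrollable imaginary eigenvalues, and large solutions of them, are treated in \cite{s92}. Solvability in the nonstrict case is the subject of \cite{s95a} and \cite{s95b}. More recent work on definite and extremal solutions in passivity problems includes \cite{bmx} and \cite{mx}.

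Our starting point is \cite{dp}. Assuming that the ARE is solvable, they prove that $\cS$ is bounded if and only if $(A,B)$ is controllable (their Theorem 8). They identify the bounds in the controllable case (Theorem 6), and give one-sided statements when the uncontrollable eigenvalues avoid the imaginary axis (Theorem 10). These results do not say at which states an unbounded $\cS$ remains bounded, what the bounds are there, or how fast the solutions grow elsewhere. We address these questions under the following assumption, which is in force throughout.

\begin{assum}\label{as}
The set $\cS$ is nonempty.
\end{assum}

Our main result, Theorem \ref{main}, gives $\sup_{K\in\cS}x^TKx$ and $\inf_{K\in\cS}x^TKx$ for every $x$. It also determines all symmetric matrices that lie strictly below, or strictly above, some solution. The states with finite supremum can form a larger subspace than the stabilizable one, and this subspace depends on $Q$. Theorem \ref{att} decides whether one solution attains all the finite suprema. Theorem \ref{grow} gives growth rates, which are exact for strictly feasible ARIs.

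The criterion of \cite{dp} follows without the ARE (Corollary \ref{cor}). We do not claim that corollary as new. The contribution lies in the statewise results, above all when there are uncontrollable imaginary eigenvalues. Scherer's papers also contain tests for definite solutions, which we have not compared in detail with the case $P=0$ of Theorem \ref{main}.

Several of our tools are classical. Half Jordan chains and the use of two indefinite forms come from the theory of the ARE (\cite{lr}, \cite{lrt}). Flows of Lagrangian subspaces appear in \cite{sh}, and semidefinite Lyapunov forms of maximal rank in \cite{cs}. Like \cite{wil} and \cite{dp}, we shift the problem by a fixed solution, but ours need only satisfy the inequality.

{\bf Paper Organization}: Section \ref{pre} introduces the subspaces that carry the bounds. Section \ref{imag} analyses the imaginary eigenvalues of the Hamiltonian matrix. The sharp bounds are proved in Section \ref{bds} and the growth rates in Section \ref{gr}.

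\subsection{Notation}
We put $G=BB^T$ and
\[
R(K)=Q+A^TK+KA-KGK,\quad
H=\begin{bmatrix}A&-G\\-Q&-A^T\end{bmatrix},\quad
J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.
\]
Thus (\ref{ari}) reads $R(K)\ge0$. Subspaces are complex, and zero counts as an imaginary number. We write $\pi(x,y)=x$ for $(x,y)\in\mathbb{C}^n\times\mathbb{C}^n$, $\cV=\ker\pi$ and $\cL_K=\{(x,Kx):x\in\mathbb{C}^n\}$. The controllable subspace is $\cX_c$. Its sums with the spectral subspaces of $A$ for the open left and right half planes are $\cX_s$ and $\cX_u$ respectively.

The set of Hermitian solutions is $\cS_{\mathbb C}$. If $K=K_1+\mathrm{i}K_2\in\cS_{\mathbb C}$ with $K_1,K_2$ real, then $R(K_1)=\re R(K)+K_2GK_2^T\ge0$. Hence we may construct Hermitian solutions and take entrywise real parts at the end.

\section{Preliminaries}\label{pre}
Let $[z,w]=z^*Jw$, and let $\cU^J$ be the orthogonal complement of $\cU$ for this form. A subspace is \emph{neutral} if $\cU\subset\cU^J$ and \emph{Lagrangian} if $\cU=\cU^J$. A neutral subspace $\cU$ defines a Hermitian form on $\pi\cU$ by
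\begin{equation}\label{form}
x\mapsto x^*y,\qquad (x,y)\in\cU.
\end{equation}
Indeed, neutrality makes $x^*y$ real and independent of the choice of $y$.

Let $\cH_s,\cH_0,\cH_u$ be the spectral subspaces of $H$ for the open left half plane, the imaginary axis and the open right half plane. Since $[Hz,w]=-[z,Hw]$, the generalized eigenspaces for $\lambda$ and $\mu$ are $J$-orthogonal unless $\bar\lambda+\mu=0$. For imaginary $\lambda$ we write $T=H-\lambda I$. Then $[Tz,w]=-[z,Tw]$, so
\begin{equation}\label{kerim}
(\ker T^j)^J=\im T^j.
\end{equation}
Summing over the imaginary eigenvalues, define
\[
\cC=\sum_\lambda\sum_{j\ge1}(\ker T^j\cap\im T^j),\qquad
\cC^+=\sum_\lambda\sum_{j\ge0}(\ker T^{j+1}\cap\im T^j).
\]
A \emph{chain} is a sequence $z_1,\dots,z_k$ with $Tz_a=z_{a-1}$ and $z_0=0$; zero vectors are allowed. We have $z_a\in\cC$ if $2a\le k$, and $z_a\in\cC^+$ if $2a-1\le k$. In a Jordan basis, $\cC$ is spanned by the first $\lfloor k/2\rfloor$ vectors of each imaginary block of size $k$, and $\cC^+$ by the first $\lceil k/2\rceil$.

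By (\ref{kerim}), $\cC$ and $\cC^+$ are $J$-orthogonal. Their dimensions add up to $\dim\cH_0$. Therefore
\begin{equation}\label{dual}
(\cC^+)^J\cap\cH_0=\cC,\qquad \cC^J\cap\cH_0=\cC^+,\qquad(\cH_s+\cC)^J=\cH_s+\cC^+ .
\end{equation}
The bounds will come from the neutral subspaces
\[
\cM_{\max}=\cH_s+\cC,\qquad \cM_{\min}=\cH_u+\cC .
\]
Let $\kappa_{\max}$ and $\kappa_{\min}$ be their forms (\ref{form}), defined on $\cD_{\max}=\pi\cM_{\max}$ and $\cD_{\min}=\pi\cM_{\min}$. Put $\kappa_{\max}=+\infty$ outside $\cD_{\max}$ and $\kappa_{\min}=-\infty$ outside $\cD_{\min}$. Both subspaces are closed under conjugation, so both forms are complexifications of real quadratic forms.

The Hermitian form $h(z,w)=-[z,Hw]$ takes the value $x^*R(K)x$ at $z=w=(x,Kx)$, and it is nonpositive on $\cV$.

\begin{lemma}\label{trans}
Let $\cL$ be Lagrangian with $h\ge0$ on $\cL$. Then either $\cL=\cL_K$ for some $K\in\cS_{\mathbb C}$, or $\cL\cap\cV$ contains an eigenvector $z$ of $H$ with $h(z,z)=0$.
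\end{lemma}
\begin{pf}
If $\cL\cap\cV=0$, then $\cL$ is the graph of a Hermitian $K$, and $R(K)\ge0$. Otherwise let $z\in\cL\cap\cV$. Then $h(z,z)=0$. As $h$ is semidefinite on each of the two subspaces, $h(w,z)=0$ for $w$ in either of them. Thus $Hz\in\cL^J\cap\cV^J=\cL\cap\cV$. So $\cL\cap\cV$ is invariant and contains an eigenvector.\qed
\end{pf}

Let $D$ be the $k\times k$ nilpotent Jordan block, with $De_l=e_{l-1}$ for $0\le l<k$ and $e_{-1}=0$.

\begin{lemma}\label{nil}
Let $0\le r\le k-1$.
\begin{enumerate}
\item If $k\le2r$, there is a real symmetric $U_r$, supported on the entries $(l,l')$ with $l+l'=2r-1$, such that $D^TU_r+U_rD=e_re_r^T$.
\item If $k\le2r+1$, there is a real symmetric $V_r$ with $(r,r)$ entry $1$ such that $D^TV_r+V_rD=0$.
\end{enumerate}
\end{lemma}
\begin{pf}
The $(l,l')$ entry of $D^TX+XD$ is $X_{l-1,l'}+X_{l,l'-1}$. Give $U_r$ the entries $\frac12(-1)^{r-1-\min(l,l')}$ on $l+l'=2r-1$. Give $V_r$ the entries $(-1)^{l-r}$ on $l+l'=2r$. All other entries are zero. In each case only the next antidiagonal has to be checked, and there $l,l'\ge1$ by the bound on $k$. The two terms cancel, except at $(r,r)$ for $U_r$, where they add up to $1$.\qed
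\end{pf}

For $K\in\cS_{\mathbb C}$, the \emph{$K$-coordinates} of $(x,y)$ are $(x,p)$ with $p=y-Kx$. They leave $J$ unchanged and turn $H$ into
\[
\begin{bmatrix}F&-G\\-R&-F^*\end{bmatrix},\qquad F=A-GK,\quad R=R(K)\ge0 .
\]
In these coordinates let $E(x,p)=(x,-p)$. Then $\frac12(I+E)$ and $\frac12(I-E)$ are the projections of the decomposition $\cL_K\oplus\cV$. For $z=(x,p)$ and $w=(x',p')$ put
\begin{align*}
\sigma(z,w)&=x^*p'+p^*x'=[Ez,w]=-[z,Ew],\\
\varphi(z,w)&=x^*Rx'+p^*Gp'.
\end{align*}
Direct multiplication gives
\begin{equation}\label{diss}
\sigma(Hz,w)+\sigma(z,Hw)=-2\varphi(z,w),
\end{equation}
and the same holds with $T$ in place of $H$. If $\varphi(z,z)=0$, then $Rx=Gp=0$. In that case $\varphi(z,\cdot)=0$ and $HEz=EHz$.

\section{Zero and purely imaginary eigenvalues of $H$}\label{imag}
We first find the constraints that the imaginary eigenvalues impose on all solutions. We then show that Jordan blocks of odd size leave some freedom. Put $\cN=\pi\cC^+$.

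\subsection{Constraints common to all solutions}
\begin{lemma}\label{split}
Let $K\in\cS_{\mathbb C}$.
\begin{enumerate}
\item $\varphi$ vanishes on $\cC^+$, and $E$ maps $\cC^+\cap\ker T^j$ into $\ker T^j$.
\item $E\cC=\cC$ and $E\cC^+=\cC^+$.
\item $\cN\subset\ker R(K)$, $F\cN\subset\cN$, and $\cL_K\cap\cC^+$ is the graph of $K$ over $\cN$.
\item If $z_1,\dots,z_{2j+1}$ is a chain, then $Ez_1\in\ker T\cap\im T^{2j}$.
\end{enumerate}
\end{lemma}
\begin{pf}
1. Take a chain of length $k$ and let $2a-1\le k$. Suppose inductively that $\varphi$ vanishes at $z_1,\dots,z_{a-1}$. Then $Ez_1,\dots,Ez_{a-1}$ is a chain, so $Ez_{a-1}\in\ker T^{a-1}$. Also $z_a=T^{a-1}z_{2a-1}$. By (\ref{diss}) and (\ref{kerim}),
\[
\varphi(z_a,z_a)=\re[z_a,Ez_{a-1}]=0 .
\]
Thus $\varphi$ vanishes on $\cC^+$. Hence $HE=EH$ on this invariant subspace, which gives the second claim.

2. By part 1, $E\cC^+\subset\cH_0$. Let $z\in\ker T^j\cap\im T^j$ and $w\in\ker T^{i+1}\cap\im T^i$. If $i\ge j$, then $Ez\in\ker T^j$ and $w\in\im T^j$. If $i<j$, then $z\in\im T^j$ and $Ew\in\ker T^j$. In both cases $[Ez,w]=-[z,Ew]=0$. This also holds when $z$ and $w$ belong to different eigenvalues. Now use (\ref{dual}) and $E^2=I$.

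3. For $z=(x,p)\in\cC^+$, part 1 gives $Rx=0$ and $Fx=\pi Hz\in\cN$. By part 2, $\frac12(z+Ez)$ lies in $\cL_K\cap\cC^+$, and it projects to $x$.

4. Let $w_{2j}\in\ker T^{2j}$ and $w_{b-1}=Tw_b$. For $2\le a\le2j+1$ and $b=2j+2-a$, equation (\ref{diss}) gives
\[
\sigma(z_{a-1},w_b)+\sigma(z_a,w_{b-1})=-2\varphi(z_a,w_b).
\]
Either $a\le j+1$ and $z_a\in\cC^+$, or $b\le j$ and $w_b\in\cC$. So the right side is zero. Consequently $[Ez_1,w_{2j}]=\pm\sigma(z_{2j+1},w_0)=0$, and (\ref{kerim}) gives $Ez_1\in\im T^{2j}$. Part 1 gives $Ez_1\in\ker T$.\qed
\end{pf}

We call $K\in\cS_{\mathbb C}$ \emph{regular} if $\ker R(K)=\cN$. For a regular $K$, the vectors $z\in\cL_K$ with $h(z,z)=0$ are exactly those of $\cL_K\cap\cC^+$. Regular solutions will replace strict solutions, which need not exist.

\begin{lemma}\label{reg}
A regular solution exists.
\end{lemma}
\begin{pf}
We construct a Hermitian $\Theta$ such that $\Lambda=H^*\Theta+\Theta H\ge0$ and $\ker\Lambda=\cC^+$. Take $\Theta$ block diagonal in a Jordan basis of $H$. On a nonimaginary block, solve the Lyapunov equation with right side $I$. On an imaginary block of size $k$, take $\sum_{r=\lceil k/2\rceil}^{k-1}U_r$ from Lemma \ref{nil}.

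The matrices $\Phi_t=\exp(-tJ\Theta)$ preserve $[\cdot,\cdot]$. Since $h(z,z)=z^*H^*Jz$,
\[
\frac{d}{dt}h(\Phi_tz,\Phi_tz)=(\Phi_tz)^*\Lambda(\Phi_tz)\ge0 .
\]
Let $K_0\in\cS$. For small $t>0$, the Lagrangian subspace $\Phi_t\cL_{K_0}$ meets $\cV$ trivially, so it equals $\cL_K$ with $K\in\cS_{\mathbb C}$. If $z\in\cL_{K_0}$ and $h(\Phi_tz,\Phi_tz)=0$, the derivative vanishes on $[0,t]$. Hence $z\in\cL_{K_0}\cap\cC^+$. By Lemma \ref{split}(3), this gives $\dim\ker R(K)\le\dim\cN$, and then $\ker R(K)=\cN$.\qed
\end{pf}

\subsection{Jordan blocks of odd size}
The quotient $\cC^+/\cC$ has one dimension for each imaginary block of odd size. Such blocks do not occur for stabilizable systems. The next lemma uses them to move a regular solution arbitrarily far.

\begin{lemma}\label{odd}
Let $K$ be regular. There are a matrix $W\ge0$ and regular solutions $K_s$, $s\in\mathbb{R}$, such that for all $\nu\in\cN$, in the original coordinates:
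\begin{enumerate}
\item $(0,W\nu)\in\cC^+$;
\item $(\nu,K_s\nu)-(\nu,K\nu)-s(0,W\nu)\in\cC$;
\item if $W\nu=0$, then $(\nu,K\nu)\in\cC$.
\end{enumerate}
\end{lemma}
\begin{pf}
Fix a Jordan basis of $H$, and consider one of its imaginary chains $z_1,\dots,z_k$ with $k=2j+1$. By Lemma \ref{split}(4), $v_1=\frac12(z_1-Ez_1)\in\cV$ extends to a chain $v_1,\dots,v_k$. Write
\[
\tfrac12(z_{j+1}-Ez_{j+1})=(0,q)\in\cC^+ .
\]
We claim that $\delta=v_{j+1}-(0,q)$ lies in $\cC$. We have $T^j\delta=0$. Let $w\in\ker T^{i+1}\cap\im T^i$. If $i\ge j$, then $[\delta,w]=0$ by (\ref{kerim}). If $i<j$, then $w,Ew\in\ker T^j$ while $v_{j+1},z_{j+1}\in\im T^j$, and again $[\delta,w]=0$. The claim follows from (\ref{dual}).

Define
\[
Y_0z=\sum_{a=1}^k(-1)^{a-j}\,v_a\,[v_{k+1-a},z].
\]
Since $k+1$ is even, $Y_0=\Omega J$ with $\Omega$ Hermitian. Hence $Y_0^*J+JY_0=0$. The identities $Tv_a=v_{a-1}$ and $[v_b,Tz]=-[v_{b-1},z]$ give $TY_0=Y_0T$.

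Let $z\in\cC^+$. The terms of $Y_0z$ with $a\le j$ lie in $\cC$. Those with $a\ge j+2$ vanish, since then $v_{k+1-a}\in\cC$. By the claim, the middle term equals $(0,qq^*\pi z)$ modulo $\cC$. If $z$ is an eigenvector of $H$ for an imaginary eigenvalue, only the term $a=1$ can be nonzero, so $Y_0z\in\cV$.

Let $Y$ and $W$ be the sums of the matrices $Y_0$ and $qq^*$ over all odd imaginary chains of the basis. Property 1 is clear. The matrix $e^{sY}$ commutes with $H$ and preserves $[\cdot,\cdot]$. So it preserves $h$, $\cC$ and $\cC^+$. On $\cC^+$ we have $Yz\equiv(0,W\pi z)$ modulo $\cC$, hence $Y^2\cC^+\subset\cC$ and
\begin{equation}\label{shear}
e^{sY}z-z-s(0,W\pi z)\in\cC\qquad(z\in\cC^+).
\end{equation}
Also, $Y$ maps each imaginary eigenspace into its intersection with $\cV$. So $\pi e^{sY}=\pi$ on that eigenspace.

The subspace $e^{sY}\cL_K$ is Lagrangian, and $h\ge0$ on it. The null vectors of $h$ in it form $e^{sY}(\cL_K\cap\cC^+)\subset\cC^+$. Suppose that one of them is an eigenvector $w\in\cV$. Then $z=e^{-sY}w\in\cL_K$ satisfies $\pi z=\pi w=0$, so $z=0$, a contradiction. By Lemma \ref{trans}, $e^{sY}\cL_K=\cL_{K_s}$ with $K_s\in\cS_{\mathbb C}$. Since $\dim\ker R(K_s)=\dim\cN$, this solution is regular.

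Put $z=(\nu,K\nu)$ in (\ref{shear}) and project onto $\cV$ along $\cL_{K_s}$. This projection preserves $\cC$ by Lemma \ref{split}(2) for $K_s$. We obtain $(0,(K_s-K-sW)\nu)\in\cC$, which is property 2.

Finally, let $W\nu=0$. Then $q^*\nu=0$ for each odd chain. Since $z_{j+1}-(0,q)\in\cL_K$, we get $[z_{j+1},(\nu,K\nu)]=-q^*\nu=0$. These middle vectors span $\cC^+$ modulo $\cC$, and $(\nu,K\nu)\in\cC^+\subset\cC^J$. So (\ref{dual}) gives property 3.\qed
\end{pf}

\section{Sharp bounds on the solution set of ARI}\label{bds}
We give the proofs for upper bounds. The substitution $(A,K)\to(-A,-K)$ preserves $R(K)$. It replaces $H$ by $-E_0HE_0$ with $E_0=\operatorname{diag}(I,-I)$, and hence $\kappa_{\max}$ by $-\kappa_{\min}$. This yields the statements about lower bounds.

\subsection{The bounds at each state}
\begin{lemma}\label{up}
Let $K\in\cS_{\mathbb C}$, $z\in\cM_{\max}$, $x=\pi z$ and $z(t)=e^{tH}z$. Then
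\begin{equation}\label{gap}
\kappa_{\max}(x)-x^*Kx=\int_0^\infty\varphi(z(t),z(t))\,dt\ge0 .
\end{equation}
Moreover, $B^Tq=0$ for all $(0,q)\in\cM_{\max}$, and $\cM_{\max}\cap\cV$ is $H$-invariant.
\end{lemma}
\begin{pf}
The left side of (\ref{gap}) is $\frac12\sigma(z,z)$. Write $z(t)=w(t)+c(t)$ with $w(t)\in\cH_s$ and $c(t)\in\cC$. Here $w$ decays exponentially and $c$ grows at most polynomially. Also $\sigma(c,c)=[Ec,c]=0$ by Lemma \ref{split}(2). Hence $\sigma(z(t),z(t))\to0$, and integrating (\ref{diss}) gives (\ref{gap}). For $z=(0,q)$ the integral is zero. So $Gq=0$ and $Hz\in\cV$.\qed
\end{pf}

To prove sharpness we use the Riccati differential equation. For a regular $K$, the subspace
\[
\cM_K=\cM_{\max}+(\cL_K\cap\cC^+)
\]
is neutral by (\ref{dual}). Its projection $\cD=\pi\cH_s+\cN$ does not depend on $K$. Let $\kappa_K$ be its form (\ref{form}), with $\kappa_K=+\infty$ outside $\cD$.

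\begin{lemma}\label{flow}
Let $K$ be regular, and let $P$ be Hermitian with $x^*Px<\kappa_K(x)$ for all $x\ne0$. Then some $K'\in\cS_{\mathbb C}$ satisfies $K'>P$.
\end{lemma}
\begin{pf}
We use the finite horizon regulator theorem (\cite{tsh}, Chapter 10). Since $R\ge0$, the equation
\[
\dot X=R+F^*X+XF-XGX,\qquad X(0)=0,
\]
has a solution on $[0,\infty)$, and
\[
x^*X(t)x=\min_u\int_0^t(\xi^*R\xi+\|u\|^2)\,d\tau,\qquad\dot\xi=F\xi+Bu,\quad\xi(0)=x .
\]
Thus $X$ is nondecreasing. Since $R(K+X)=\dot X$, we have $K+X(t)\in\cS_{\mathbb C}$. We show that
\begin{equation}\label{lim}
\lim_{t\to\infty}x^*(K+X(t))x\ge\kappa_K(x)\qquad\text{for all }x .
\end{equation}
We may assume that $c=\lim x^*X(t)x$ is finite. Let $\Pi$ be the orthogonal projection onto $\cN^\perp$. By regularity, $R\ge r\Pi$ for some $r>0$. So the optimal trajectory on $[0,t]$ satisfies
\begin{equation}\label{l2}
\int_0^t\|\Pi\xi\|^2d\tau\le c/r .
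\end{equation}

First we prove $x\in\cD$. By (\ref{dual}), $\cD^\perp=\{q:(0,q)\in\cM_{\max}\}$. Let the columns of $Z$ be an orthonormal basis of this space. By Lemma \ref{up}, $B^TZ=0$ and $F^*Z=ZM$, where $-M$ represents $H$ on $\cM_{\max}\cap\cV$. Thus the eigenvalues of $M$ have nonnegative real part. For every input, $Z^*\xi(\tau)=e^{\tau M^*}Z^*x$. Also $\|Z^*\xi\|\le\|\Pi\xi\|$, since $\cN\subset\cD$. By (\ref{l2}), $e^{\tau M^*}Z^*x$ is square integrable on $[0,\infty)$. This forces $Z^*x=0$.

Now use $K$-coordinates, and write $x=x_0+\nu$ with $(x_0,p_0)\in\cH_s$ and $\nu\in\cN$. Let $z(\tau)=(\zeta(\tau),p(\tau))$ be the trajectory of $H$ starting at $(x_0,p_0)$. Since $\cN\times0\subset\cC^+\subset\cH_s^J$, we have $p(\tau)\perp\cN$. As $(x,p_0)\in\cM_K$, Lemma \ref{up} gives
\[
\mu:=\kappa_K(x)-x^*Kx=p_0^*x=p_0^*x_0=\int_0^\infty\varphi(z,z)\,d\tau .
\]
Along the optimal trajectory, $\frac{d}{d\tau}p^*\xi=-\zeta^*R\xi+p^*Bu$. By the Cauchy--Schwarz inequality,
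\[
|\mu-p(\tau)^*\Pi\xi(\tau)|\le\sqrt{\mu c}\qquad(0\le\tau\le t).
\]
By (\ref{l2}), we can choose $\tau\in[t-1,t]$ with $\|\Pi\xi(\tau)\|^2\le c/r$. As $t\to\infty$ we have $p(\tau)\to0$. Hence $\mu\le c$, which proves (\ref{lim}).

The open sets $\{x:x^*(K+X(t)-P)x>0\}$ increase with $t$ and cover the unit sphere. By compactness, one of them contains it.\qed
\end{pf}

We can now prove the main result.

\begin{theorem}\label{main}
Suppose that the ARI (\ref{ari}) has a real symmetric solution.
\begin{enumerate}
\item For every $x\in\mathbb{R}^n$,
\[
\sup_{K\in\cS}x^TKx=\kappa_{\max}(x),\qquad\inf_{K\in\cS}x^TKx=\kappa_{\min}(x).
\]
\item Let $P$ be real symmetric. Some $K\in\cS$ satisfies $K>P$ if and only if $x^TPx<\kappa_{\max}(x)$ for all real $x\neq0$. Some $K\in\cS$ satisfies $K<P$ if and only if $x^TPx>\kappa_{\min}(x)$ for all real $x\ne0$.
\item The subspaces on which the supremum, the infimum, or both are finite are
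\[
\cD_{\max}=\cX_s+\pi\cC,\quad\cD_{\min}=\cX_u+\pi\cC,\quad\cD_{\max}\cap\cD_{\min}=\cX_c+\pi\cC .
\]
\end{enumerate}
\end{theorem}
\begin{pf}
We begin with part 2. Necessity follows from Lemma \ref{up}. Conversely, assume the stated inequality. It then holds for all complex $x\ne0$ as well. Take a regular $K$ (Lemma \ref{reg}), and take $W$ and $K_s$ from Lemma \ref{odd}.

Write each $x\in\cD$ as $x=\pi z+\nu$, with $z\in\cM_{\max}$ and $\nu\in\cN$ chosen linearly in $x$. Then $z+(\nu,K\nu)\in\cM_K$. By Lemma \ref{odd}(2),
\[
z+(\nu,K\nu)+s(0,W\nu)\in\cM_{K_s}.
\]
By Lemma \ref{odd}(1) and (\ref{dual}), $(\pi z)^*W\nu=[z,(0,W\nu)]=0$. Therefore
\[
\kappa_{K_s}(x)=\kappa_K(x)+s\,\nu^*W\nu .
\]
If $W\nu\ne0$, this tends to $+\infty$ with $s$. If $W\nu=0$, Lemma \ref{odd}(3) gives $z+(\nu,K\nu)\in\cM_{\max}$, so $\kappa_{K_s}(x)=\kappa_{\max}(x)$. Hence the relatively open sets $\{x\in\cD:\kappa_{K_s}(x)>x^*Px\}$ increase with $s$ and cover the unit sphere of $\cD$. One of them contains that sphere. Lemma \ref{flow}, applied to this $K_s$, gives a Hermitian solution $K'>P$. Its real part lies in $\cS$ and also exceeds $P$.

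For part 1, Lemma \ref{up} gives the upper bound. Let $P_0$ be a real symmetric matrix whose form agrees with $\kappa_{\max}$ on $\cD_{\max}$. Let $\Pi'$ be the orthogonal projection onto $\cD_{\max}^\perp$. By part 2, for all $\varepsilon,t>0$ some solution exceeds $P_0-\varepsilon I+t\Pi'$. Now let $\varepsilon\to0$ and $t\to\infty$.

For part 3, let $\hat A$ be the map induced by $A$ on $\mathbb{C}^n/\cX_c$. The map $z\mapsto\pi z+\cX_c$ intertwines $H$ with $\hat A$. So it sends $\cH_s$, $\cC$ and $\cH_u$ into the stable, imaginary and antistable spectral subspaces of $\hat A$. In particular, $\cD_{\max}\subset\cX_s+\pi\cC$.

A real $x\in\cX_s$ is the initial state of an exponentially decaying pair $(\xi,u)$ with $\dot\xi=A\xi+Bu$. For $K\in\cS$,
\[
\tfrac{d}{dt}\xi^TK\xi+\xi^TQ\xi+\|u\|^2=\xi^TR(K)\xi+\|u+B^TK\xi\|^2\ge0 .
\]
Hence $x^TKx\le\int_0^\infty(\xi^TQ\xi+\|u\|^2)dt$, and $x\in\cD_{\max}$ by part 1. This proves the first formula, and the second is symmetric. The third follows because the three spectral subspaces of $\hat A$ are independent.\qed
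\end{pf}

\begin{corollary}\label{cor}
A nonempty $\cS$ is bounded above if and only if $(A,B)$ is stabilizable. It is bounded below if and only if $(-A,B)$ is stabilizable. It is bounded if and only if $(A,B)$ is controllable.
\end{corollary}
\begin{pf}
By Theorem \ref{main}, $\cS$ is bounded above exactly when $\cD_{\max}=\mathbb{C}^n$. This holds if $\cX_s=\mathbb{C}^n$. Otherwise there is $q\ne0$ with $B^Tq=0$, $A^Tq=\lambda q$ and $\re\lambda\ge0$. Then $(0,q)$ is an eigenvector of $H$ for $-\lambda$. It lies in $\cH_s+\cC^+=\cM_{\max}^J$, so $q\perp\cD_{\max}$. The second statement is symmetric, and the two together give the third.\qed
\end{pf}

\begin{example}\label{ex}
Index the coordinates by $0,1,2$, and let
\[
A=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad B=0,\qquad Q=\begin{bmatrix}0&\alpha&0\\\alpha&1&0\\0&0&0\end{bmatrix}.
\]
The Jordan chains of $H$ are
\begin{gather*}
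(e_1,-e_0)\mapsto(e_0,-\alpha e_0)\mapsto0,\\
(e_2,0)\mapsto(e_1,0)\mapsto(e_0,-\alpha e_0-e_1)\mapsto(0,e_2)\mapsto0 .
\end{gather*}
Hence $\cD_{\max}=\cD_{\min}=\operatorname{span}\{e_0\}$ and $\kappa_{\max}(e_0)=\kappa_{\min}(e_0)=-\alpha$, although $\cX_s=\cX_u=0$. By Theorem \ref{main}, a positive definite solution exists exactly when $\alpha<0$. Direct computation confirms this:
\[
\cS=\{K:K_{00}=-\alpha,\ K_{01}=0,\ (K_{02}+K_{11})^2\le2K_{12}\}.
\]
Every solution has $R(K)_{00}=0$ and $R(K)_{11}=1$. So neither the strict ARI nor the ARE is solvable.
\end{example}

\subsection{Attainment of the bounds}
\begin{theorem}\label{att}
Suppose that $\cS\ne\emptyset$. There is a $K\in\cS$ with $x^TKx=\kappa_{\max}(x)$ for all real $x\in\cD_{\max}$ if and only if $\cH_s\cap\cV$ has an $H$-invariant complement in $\cH_s$. This holds, in particular, if no uncontrollable eigenvalue lies in the open right half plane.
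\end{theorem}
\begin{pf}
If such a $K$ exists, then $\varphi$ vanishes on $\cH_s$ by (\ref{gap}). So $HE=EH$ on $\cH_s$, and hence $E\cH_s=\cH_s$. Thus $\cH_s=(\cH_s\cap\cL_K)\oplus(\cH_s\cap\cV)$, and both summands are invariant.

Conversely, let $\cY$ be an invariant complement, and let $K$ be regular. Put $\cL=\cY+(\cL_K\cap\cY^J)$. Since $\cY\subset\cY^J$, we have $\cL^J=\cY^J\cap(\cL_K+\cY)=\cL$. Since $H\cY\subset\cY$, we have $h(w,z)=0$ for $w\in\cY^J$ and $z\in\cY$. Hence $h\ge0$ on $\cL$, and its null vectors there lie in $\cY+(\cL_K\cap\cC^+)$. An eigenvector in this sum lies in one summand, because $\cY\subset\cH_s$ and $\cC^+\subset\cH_0$. Both summands meet $\cV$ trivially. By Lemma \ref{trans}, $\cL=\cL_{K'}$ with $K'\in\cS_{\mathbb C}$.

The projection onto $\cL_{K'}$ along $\cV$ fixes $\cY$, annihilates $\cH_s\cap\cV$ and preserves $\cC$. So it preserves $\cM_{\max}$. Thus $(x,K'x)\in\cM_{\max}$ for all $x\in\cD_{\max}$, and the real part of $K'$ is the required solution.

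Finally, by Lemma \ref{up}, a nonzero $\cH_s\cap\cV$ contains an eigenvector $(0,q)$ with $B^Tq=0$. This gives an uncontrollable eigenvalue in the open right half plane.\qed
\end{pf}

\begin{example}
Let $A=\operatorname{diag}(-1,1)$, $B=0$ and $Q=e_0e_1^T+e_1e_0^T$. Then $\cS=\{K:K_{00}<0,\ -4K_{00}K_{11}\ge1\}$. The supremum $\kappa_{\max}(e_0)=0$ is not attained.
\end{example}

\section{Growth of solutions of ARI}\label{gr}
For $x\in\mathbb{R}^n$ and large $\rho$, put
\[
f(x,\rho)=\max\{x^TKx:K\in\cS,\ \|K\|\le\rho\}.
\]
Let $\cW\supset\cX_c$ be $A$-invariant. Choose a Jordan basis $e_{a,i}$, $0\le i<k_a$, of the map induced by $A$ on $\mathbb{C}^n/\cW$. Block $a$ has eigenvalue $\lambda_a$, size $k_a$ and eigenvector $e_{a,0}$. With $d_a=\lceil k_a/2\rceil$, give $e_{a,i}$ the weight
\[
\gamma_{a,i}=\begin{cases}0&\text{if }\re\lambda_a<0,\\[2pt]
\dfrac{2i+1}{2d_a}&\text{if }\re\lambda_a=0\text{ and }2i+1<k_a,\\[6pt]
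1&\text{otherwise.}\end{cases}
\]
Let $\gamma_{\cW}(x)$ be the largest weight of a basis vector occurring in $x+\cW$, or $0$ if $x\in\cW$. We write $\gamma(x)$ for the choice $\cW=\cX_c$, and $\gamma'(x)$ for $\cW=\cX_c+\cN$. The latter subspace is $A$-invariant by Lemma \ref{split}(3).

\begin{theorem}\label{grow}
Suppose that $\cS\ne\emptyset$, and let $x\in\mathbb{R}^n$. There are $c,C>0$ such that, for all large $\rho$:
\begin{enumerate}
\item $f(x,\rho)\le C\rho^{\gamma(x)}$;
\item $f(x,\rho)\ge c\rho^{\gamma'(x)}$, provided $\gamma'(x)>0$.
\end{enumerate}
If $\cN\subset\cX_c$, in particular if the strict ARI is solvable, then $f(x,\cdot)$ is bounded when $\gamma(x)=0$ and has exact order $\rho^{\gamma(x)}$ otherwise.
\end{theorem}
\begin{pf}
1. We may assume $\gamma=\gamma(x)<1$. All $O$-estimates are uniform over $K\in\cS$ with $\|K\|\le\rho$, where $\rho\ge1$.

Choose a real $L$ such that $A_1=A+BL$ is stable on $\cX_c$ and has no uncontrollable eigenvalue among its eigenvalues there. Then $\cX_c$ has an $A_1$-invariant complement, to which we lift the Jordan basis. With $Q_1=Q+L^TL$,
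\[
\Gamma:=Q_1+A_1^TK+KA_1=R(K)+(B^TK+L)^T(B^TK+L)\ge0,
\]
and $\|\Gamma\|=O(\rho)$. For imaginary blocks $a,b$, write $K^{ab}_{ij}=e_{a,i}^*Ke_{b,j}$, and similarly for $\Gamma$. Entries with an index $-1$ are zero. Then
\begin{equation}\label{rec}
\Gamma^{ab}_{ij}=(\bar\lambda_a+\lambda_b)K^{ab}_{ij}+K^{ab}_{i-1,j}+K^{ab}_{i,j-1}+O(1).
\end{equation}

Fix an imaginary block $a$, and put $d=d_a$ and $\beta_i=(1+\Gamma^{aa}_{ii})\rho^{-i/d}$. For $i\ge d$ we have $\beta_i=O(1)$. For $i<d$ we have $2i<k_a$, and (\ref{rec}) telescopes to $\sum_{l=0}^{2i}(-1)^l\Gamma^{aa}_{l,2i-l}=O(1)$. Since $\Gamma\ge0$, this gives
\[
\beta_i=O\Big(1+\sum_{l<i}\sqrt{\beta_l\beta_{2i-l}}\Big).
\]
Let $\beta=\max_i\beta_i\ge1$. By induction, $\beta_i=O(\beta^{1-2^{-i}})$ for $i<d$. So $\beta=O(\beta^{1-2^{-d}})$, that is, $\beta=O(1)$. Using $\Gamma\ge0$ again,
\begin{equation}\label{gam}
\Gamma^{ab}_{ij}=O\big(\rho^{i/(2d_a)+j/(2d_b)}\big).
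\end{equation}

Let $\cU$ be the span of the vectors of weight at most $\gamma$ in the imaginary blocks. It is $A_1$-invariant, and $\Gamma=O(\rho^\gamma)$ on $\cU$ by (\ref{gam}). We show the same for $K$. Let $e_{a,i},e_{b,j}\in\cU$. If $\lambda_a\ne\lambda_b$, use (\ref{rec}) and induction on $i+j$. If $\lambda_a=\lambda_b$, we may assume $k_a\le k_b$. Then $i+j+1<k_b$, and (\ref{rec}) telescopes to
\[
K^{ab}_{ij}=\sum_{l=0}^i(-1)^l\,\Gamma^{ab}_{i-l,\,j+1+l}+O(1).
\]
As $d_a\le d_b$, the exponent in (\ref{gam}) of each term is at most
\[
\frac{i}{2d_a}+\frac{j+1}{2d_b}\le\frac{\gamma_{a,i}+\gamma_{b,j}}2\le\gamma .
\]

Now write $e^{tA_1}x=\xi(t)+\eta(t)$, where $\xi$ decays exponentially and $\eta(t)\in\cU$. Integrating the derivative of $\xi^*K\xi+2\re\xi^*K\eta$ gives
\[
x^TKx=\eta(0)^*K\eta(0)-\int_0^\infty(\xi^*\Gamma\xi+2\re\xi^*\Gamma\eta)\,dt+O(1).
\]
Let $\psi_1,\dots,\psi_r$ be an orthonormal basis of the span of the coordinates of $\xi$ in $L^2(0,\infty)$. Put $w(t)=\sum_l\psi_l(t)\int_0^\infty\bar\psi_l\eta\,d\tau$. This function is square integrable, takes values in $\cU$, and does not depend on $K$. Moreover $\int\xi^*\Gamma\eta=\int\xi^*\Gamma w$. Since $(\xi+w)^*\Gamma(\xi+w)\ge0$,
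\[
x^TKx\le\eta(0)^*K\eta(0)+\int_0^\infty w^*\Gamma w\,dt+O(1)=O(\rho^\gamma).
\]

2. Use the Jordan basis modulo $\cX_c+\cN$. Choose a block in which $x$ has a component of weight $\gamma'=\gamma'(x)$, with eigenvalue $\lambda$ and size $k$. Let $Z:\mathbb{C}^n\to\mathbb{C}^k$ give the coordinates in this block. Then $ZB=0$, $Z\cN=0$ and $ZA=(\lambda I+D)Z$. Let $i$ be the last index at which $Zx$ is nonzero; its weight is $\gamma'$. After multiplying $Z$ by an invertible polynomial in $D$, we may assume $Zx=e_i$.

Let $K_0$ be regular, and fix $\varepsilon>0$ with $R(K_0)\ge\varepsilon Z^*Z$. For Hermitian $X$,
\[
R(K_0+\varepsilon Z^*XZ)=R(K_0)+\varepsilon Z^*\big(2(\re\lambda)X+D^TX+XD\big)Z .
\]
After taking real parts and rescaling $\rho$, it therefore suffices to find $X$ with
\[
2(\re\lambda)X+D^TX+XD\ge-I,\qquad\|X\|=O(\rho),\qquad X_{ii}\ge c'\rho^{\gamma'},
\]
for a fixed $c'>0$. If $\re\lambda>0$, take $\rho$ times the positive definite solution of $2(\re\lambda)X+D^TX+XD=I$. If $\re\lambda=0$ and $2i+1\ge k$, take $X=\rho V_i$ from Lemma \ref{nil}.

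In the remaining case, $\re\lambda=0$ and $i<d=\lceil k/2\rceil\le k-1$. Consider the integrator chain $\dot\xi_l=\xi_{l+1}$, $0\le l<d$, with input $\xi_d$ and cost $\int_0^\infty(\xi_0^2+\xi_d^2)dt$. It is controllable and observable from $\xi_0$, so its optimal cost matrix is positive definite. Pad this matrix with zeros to a $k\times k$ matrix $X_0$. Its dissipation inequality is
\[
e_0e_0^T+e_de_d^T+D^TX_0+X_0D\ge0 .
\]
By Lemma \ref{nil}, $X_1=X_0+U_d$ satisfies $D^TX_1+X_1D\ge-e_0e_0^T$. Put $\tau=\rho^{1/(2d)}$, $\Delta=\operatorname{diag}(1,\tau,\dots,\tau^{k-1})$ and $X=\tau\Delta X_1\Delta$. Since $\tau\Delta D=D\Delta$,
\[
D^TX+XD=\Delta(D^TX_1+X_1D)\Delta\ge-e_0e_0^T .
\]
The matrix $X_1$ is supported on $l+l'\le2d-1$, so $\|X\|=O(\rho)$. Finally, $X_{ii}=(X_0)_{ii}\,\rho^{(2i+1)/(2d)}$ with $(X_0)_{ii}>0$.

If $\cN\subset\cX_c$, then $\gamma'=\gamma$. A strict solution forces $\cN=0$ by Lemma \ref{split}(3). This gives the last statement.\qed
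\end{pf}

\begin{example}
Take $A$ and $B$ from Example \ref{ex}, and $Q=I$. Then $K=0$ is a strict solution. So $f(e_0,\rho)$ has exact order $\rho^{1/4}$, while $f(e_1,\rho)$ and $f(e_2,\rho)$ have exact order $\rho$. For the $Q$ of Example \ref{ex}, $f(e_0,\rho)$ is constant. Thus the hypothesis $\cN\subset\cX_c$ cannot be dropped from the last statement of Theorem \ref{grow}.
\end{example}

\section{Conclusion}
For every solvable ARI of the form (\ref{ari}), the best bounds at each state are $\kappa_{\min}(x)\le x^TKx\le\kappa_{\max}(x)$ (Theorem \ref{main}). They come from the antistable and stable subspaces of $H$, each enlarged by the first halves of the imaginary Jordan chains. Both are finite exactly on $\cX_c+\pi\cC$, and the boundedness theorem of \cite{dp} describes when this subspace is the whole state space. Attainment by a single solution is decided by an invariant complement (Theorem \ref{att}).

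When $\cN\subset\cX_c$, which includes all strictly feasible ARIs, the growth exponent at each state depends only on $(A,B)$ (Theorem \ref{grow}). When $\cN\not\subset\cX_c$, Theorem \ref{main} still decides boundedness at every state, but we have only upper and lower estimates for the exponent.

\end{document}
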